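# The MMSE of Noisy Order Statistics at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the Minimum Mean Square Error (MMSE) of estimating a sorted vector of $n$ i.i.d. entries from its sorted noisy version. Dytso, Cardone and Poor showed that, with Gaussian statistics, this MMSE is $o(n)$, and they left tight lower bounds open. It is first shown that, for every log-concave prior and every log-concave additive noise, the MMSE equals an explicit single-letter integral up to a factor $1+O(1/\log n)$. The implied constant is universal, and the order of the error term is sharp. Then, the integral is evaluated with Gaussian statistics, where it exhibits five noise regimes. For a fixed noise variance $\sigma^2$, the MMSE is $\log\log n+\log\frac{2\sigma^2}{1+\sigma^2}+\gamma+o(1)$, where $\gamma$ is Euler's constant. Finally, upper and lower bounds are given that match to within a universal factor for every $n\ge2$.

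## I. Introduction

Sorted lists of incomes, test scores or clinical measurements are often available only after each entry has been corrupted, either by a measuring device or by a privacy mechanism. The noise moves the entries and also changes their ranks. *How accurately can the original sorted list be recovered?*

Dytso, Cardone and Poor [1] cast this question as an MMSE problem. Their main large-dimension result [1, Theorem 8 and Corollary 9] states that the MMSE is $o(n)$ for Gaussian data in Gaussian noise. We replace this estimate by an asymptotic equality that holds uniformly over all noise levels and all log-concave data and noise distributions.

### A. Related Work

The prediction of ordered parameters also arises in small area estimation, where shrinkage rules were studied by Malinovsky and Rinott [2] and by Guha et al. [3]. The optimal estimator was written in [1] as a sum over permutations.

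The upper bound in [1] discards the observation and controls the total variance of the sorted data. Much is known about this variance. Its sublinear growth also follows from the work of Hoeffding [4]. It is at most $n$ times the mean squared 2-Wasserstein distance between the empirical and true distributions. Bobkov and Ledoux [5] found the order of the latter quantity for log-concave laws, which is $\log\log n$ in the Gaussian case, and Berthet and Fort [6] showed that the Gaussian leading constant is one. The resulting bound $(1+o(1))\log\log n$ is the best earlier upper bound that we know for a fixed noise level. It does not depend on the noise.

As for lower bounds, it was shown in [1] that the Bayesian Cramér–Rao bound does not apply and that the maximum entropy bound vanishes as $n\to\infty$. The bound in [7] comes from estimating the norm of the data, whose variance is bounded in $n$.

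We borrow two ideas. The first is the representation of a quadratic transport cost as a double integral of distribution functions; see [5]. The second is to follow a particle of given rank by counting crossings of a level. This goes back to Harris [8] and is standard in single-file diffusion [9]. Our function $h$ below is a normalized mean square displacement of such a tagged particle. What we add is a comparison with the finite, inhomogeneous system that remains uniform up to the extreme ranks.

### B. Contributions

1. We prove a *single-letter formula* for the MMSE, with relative error $O(1/\log n)$, uniformly over log-concave priors and noises. This is Theorem 3 in Section IV. It builds on an exact expression given in Section III.
2. We find the *exact Gaussian asymptotics* in every noise regime in Section V. For fixed $\sigma$, the observation lowers the total error by only $\log(1+\sigma^{-2})+o(1)$.
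3. We give *tight lower bounds* for every $n\ge2$ in Section VI, which answers the question raised in [1, Section VII]. We also show there that the error term in Theorem 3 has the best possible order.

## II. Notation, Definitions and Model

The nondecreasing rearrangement of $\mathbf X$ is $\vec{\mathbf X}=(X_{(1)},\dots,X_{(n)})$. We write $u_+=\max\{u,0\}$, and logarithms are natural. The constants $c,C>0$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, are universal unless stated otherwise.

Let $X$ and $W$ be independent, with log-concave densities $f$ and $g$. The noise $W$ has variance $\sigma^2$ and, without loss of generality, mean zero. Let $Y=X+W$, and let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. We study
$$
M_n=\mathrm{mmse}(\vec{\mathbf X}|\vec{\mathbf Y})=\mathbb E\big\|\vec{\mathbf X}-\mathbb E[\vec{\mathbf X}|\vec{\mathbf Y}]\big\|^2 .
$$

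Let $F$ be the distribution function of $X$, let $\mu$ be its median, and let $\mathcal I=\{x:0<F(x)<1\}$. For $x\in\mathcal I$, set
$$
p(x)=\min\{F(x),1-F(x)\},\qquad \ell(x)=\frac{p(x)}{f(x)},\qquad s(x)=\min\{\sigma,\ell(x)\}.
$$
The error in deciding from one observation whether $X$ is below $x$ is
$$
D(x)=\mathrm{mmse}(1_{\{X\le x\}}|Y)\le F(x)(1-F(x)).
$$

**Definition 1.** For $\alpha,\delta\ge0$ with $2\alpha+\delta\le n$, let $S_n(\alpha,\delta)$ be a sum of $n$ i.i.d. variables that equal $+1$ with probability $\alpha/n$, equal $-1$ with probability $(\alpha+\delta)/n$, and equal $0$ otherwise. Let $S_\infty(\alpha,\delta)$ be the difference of independent Poisson variables with means $\alpha$ and $\alpha+\delta$. For $n\le\infty$, set
$$
k_n(\alpha,\delta)=\mathbb E\,(S_n(\alpha,\delta))_+ .
$$

**Definition 2.** Let $\tilde W$ be an independent copy of $W$, and let $\lambda=\mathbb E(W-\tilde W)_+$. For $\tau,v\ge0$, set
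$$
L(\tau)=\mathbb E\Big(\frac{W-\tilde W}{\lambda}-\tau\Big)_+,\qquad h(v)=2\int_0^\infty k_\infty\big(vL(\tau),v\tau\big)\,\mathrm d\tau .
$$

The function $h$ depends only on the shape of the noise. It does not depend on $\sigma$, on $n$, or on the prior.

## III. An Exact Expression for the MMSE

Given $Y$, let $X'$ be a conditionally independent copy of $X$. For $x\le y$, define
$$
a(x,y)=\mathbb P[X\le x,\ X'>y],\qquad d(x,y)=F(y)-F(x),
$$
and let $K(x,y)=k_n(na(x,y),nd(x,y))$. Since $a(x,x)=D(x)$, we have
$$
D(x)-d(x,y)\le a(x,y)\le D(x).\tag{1}
$$

**Lemma 1.** For every $n\ge1$,
$$
M_n=\mathrm{mmse}(\vec{\mathbf X}|\mathbf Y)=2\iint_{x<y}K(x,y)\,\mathrm dx\,\mathrm dy.\tag{2}
$$
The function $K$ is nondecreasing in $x$, nonincreasing in $y$, and zero unless $x,y\in\mathcal I$.

*Proof:* Given $\mathbf Y$, the $X_i$ are independent, and the law of $X_i$ depends only on $Y_i$. The conditional law of $\vec{\mathbf X}$ is therefore a symmetric function of $\mathbf Y$. This gives the first equality.

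Let $\mathbf X'$ be a conditionally independent copy of $\mathbf X$. Let $N(x)$ and $N'(x)$ count the entries of $\mathbf X$ and $\mathbf X'$ that are at most $x$. Then
$$
\begin{aligned}
M_n&\overset{(a)}=\sum_{j=1}^n\mathbb E\,(X'_{(j)}-X_{(j)})_+^2\\
&\overset{(b)}=2\iint_{x<y}\mathbb E\,\#\{j:X_{(j)}\le x,\ X'_{(j)}>y\}\,\mathrm dx\,\mathrm dy\\
&\overset{(c)}=2\iint_{x<y}\mathbb E\,(N(x)-N'(y))_+\,\mathrm dx\,\mathrm dy .
\end{aligned}
$$
Here (a) uses $M_n=\frac12\mathbb E\|\vec{\mathbf X}-\vec{\mathbf X}'\|^2$ and symmetry. Step (b) writes each square as twice the area of a triangle. Step (c) holds because the indices counted are those with $N'(y)<j\le N(x)$.

The summands $1_{\{X_i\le x\}}-1_{\{X_i'\le y\}}$ are i.i.d., equal $+1$ with probability $a(x,y)$, and have mean $-d(x,y)$. Hence $\mathbb E(N(x)-N'(y))_+=K(x,y)$, and all the claims follow. ∎

We need three estimates on $k_n$, which are proved in Appendix A.

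**Lemma 2.** Let $2\le n\le\infty$. Then
$$
k_n(\alpha,\delta)\le\alpha\exp\Big(-\frac{\delta^2}{8(\alpha+\delta)}\Big).\tag{3}
$$
If $\alpha\le v\le\alpha+\delta$ and $v\le n/2$, then
$$
\big|k_n(\alpha,\delta)-\mathbb E(S_n(v,0)-\delta)_+\big|\le\sqrt{2\delta}.\tag{4}
$$
For all $\alpha',\delta'\ge0$,
$$
|k_n(\alpha,\delta)-k_\infty(\alpha',\delta')|\le\frac{(2\alpha+\delta)^2}{n}+2|\alpha-\alpha'|+|\delta-\delta'|.\tag{5}
$$

## IV. The MMSE in Large Dimension

This section is devoted to the following theorem.

**Theorem 3.** Let
$$
A_n=\int_{\mathcal I}\frac{D(x)}{f(x)}\,h\big(nD(x)\big)\,\mathrm dx .
$$
There is a universal constant $C$ such that, for all log-concave $f$ and $g$ and all $n\ge2$,
$$
\big|\mathrm{mmse}(\vec{\mathbf X}|\vec{\mathbf Y})-A_n\big|\le\frac{C}{\log n}\,A_n .\tag{6}
$$

In particular, the prior, the shape of the noise and the noise level may all vary with $n$.

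The proof approximates the inner integral in (2) for each $x$. If $nD(x)$ is large, many entries cross the level $x$, and a second moment computation is accurate. If $D(x)/p(x)$ is small, the prior is nearly flat on the scale of the noise, and a Poisson approximation is accurate. Both fail only if $np(x)\lesssim1$, that is, at the extreme ranks. Log-concavity forces those ranks to carry a fraction $O(1/\log n)$ of the total.

The next two lemmas describe the model near a fixed level. They are proved in Appendix B.

**Lemma 4.** The function $\ell$ is nonincreasing on $\mathcal I\cap[\mu,\infty)$, and $f\le2f(\mu)$. Let $x\in\mathcal I$, $z\in\mathbb R$ and $u=|z-x|/\ell(x)$. Then
$$
1-e^{-u}\le\frac{|F(z)-F(x)|}{p(x)}\le e^u-1,\qquad \Big|\frac{f(z)}{f(x)}-1\Big|\le e^u-1.\tag{7}
$$

When $x$ is fixed, we write $f,p,\ell,s,D$ for the values of these functions at $x$.

**Lemma 5.** We have $\lambda\asymp\sigma$ and $L(\tau)\lesssim e^{-c\tau}$. For $x\in\mathcal I$ with $x\ge\mu$, and for $t\ge0$,
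$$
D\asymp fs,\qquad a(x,x+t)\lesssim fs\,e^{-t/(4s)}.\tag{8}
$$
If also $\sigma\le\ell/4$, then
$$
|a(x,x+t)-f\lambda L(t/\lambda)|\lesssim f\sigma\sqrt{\sigma/\ell}.\tag{9}
$$

Fix $x\in\mathcal I$ with $x\ge\mu$, and let $v=nD$. We rescale the inner integral in (2) by setting
$$
\alpha(\tau)=\frac{a(x,x+D\tau/f)}{D},\qquad \delta(\tau)=\frac{d(x,x+D\tau/f)}{D}.
$$
This gives
$$
2\int_x^\infty K(x,y)\,\mathrm dy=\frac Df\,H,\qquad H=2\int_0^\infty k_n\big(v\alpha(\tau),v\delta(\tau)\big)\,\mathrm d\tau.\tag{10}
$$
The following lemma, proved in Appendix C, compares $H$ with $h(v)$.

**Lemma 6.** The function $h$ is continuous, $h(v)/v\to\sigma^2/\lambda^2$ as $v\to0$, and
$$
h(v)\asymp\min\{1,v\}\quad(v>0),\qquad |h(v)-1|\lesssim v^{-1/10}\quad(v\ge1).\tag{11}
$$
Moreover, for $n\ge2$ and $v=nD$,
$$
|H-h(v)|\lesssim h(v)\min\{1,(np)^{-1/54}\},\tag{12}
$$
$$
\int_0^\infty\tau\,k_n\big(v\alpha(\tau),v\delta(\tau)\big)\,\mathrm d\tau\lesssim\min\{v,v^{-2/5}\}.\tag{13}
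$$

We also use an elementary inequality. If $w\ge0$ is nonincreasing and $\kappa,z_0>0$, then
$$
\int_0^\infty w(z)e^{-\kappa|z-z_0|}\,\mathrm dz\le\frac{2}{\kappa z_0}\int_0^{z_0}w(z)\,\mathrm dz.\tag{14}
$$
On $[0,z_0]$, this follows from Chebyshev's integral inequality for oppositely monotone functions. Beyond $z_0$, it follows by bounding $w$ by its average over $[0,z_0]$.

*Proof of Theorem 3:* Split (2) as $M_n=M^++M^-+M^0$, according to the regions $\mu<x<y$, $x<y<\mu$ and $x<\mu<y$. Split $A_n=A^++A^-$ at $\mu$. The reflection $(X,W)\mapsto(-X,-W)$ preserves $h$ and exchanges the superscripts $+$ and $-$. It is therefore enough to bound $|M^+-A^+|$ and $M^0$.

For $x\ge\mu$, define $z\ge0$ by $p(x)=e^{-z}/2$, so that $\mathrm dx=\ell\,\mathrm dz$. By (8) and (11),
$$
\ell\,\frac Df\,h(nD)\asymp w(z):=\min\{s\ell,\ nps^2\}.\tag{15}
$$
By Lemma 4, $w$ is nonincreasing. Let $z_0=\log n$. For $z\ge z_0$ we have $np\le1/2$, and hence
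$$
w(z)=nps^2\le w(z_0)e^{-(z-z_0)}.\tag{16}
$$
In particular, $A_n$ is finite. We obtain
$$
\begin{aligned}
|M^+-A^+|&\overset{(a)}\lesssim\int_0^\infty w(z)\min\{1,e^{-(z_0-z)/54}\}\,\mathrm dz\\
&\overset{(b)}\le\int_0^\infty w(\min\{z,z_0\})\,e^{-|z-z_0|/54}\,\mathrm dz\ \overset{(c)}\lesssim\ \frac{A^+}{\log n},
\end{aligned}
$$
where (a) uses (10), (12) and (15); (b) uses (16); and (c) uses (14) and (15).

To bound $M^0$, move whichever of $x$ and $y$ is closer to $\mu$ onto $\mu$. The monotonicity of $K$ gives
$$
M^0\le2\int_0^\infty t\,\big[K(\mu,\mu+t)+K(\mu-t,\mu)\big]\,\mathrm dt\lesssim\Big(\frac Df\Big)^2\min\{v,v^{-2/5}\}.
$$
The last step uses (13) and reflection, with $D$, $f$ and $v$ evaluated at $\mu$.

Since the density is at most $2f(\mu)$, we have $\ell(x)\ge\ell(\mu)/(2e)$ for $z\le1$. Hence $w(z)\gtrsim w(0)$ on $[0,1]$, and
$$
A_n\gtrsim w(0)\asymp\ell(\mu)\,\frac Df\,\min\{1,v\}.
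$$
At the median, $D/(f\ell)=2v/n$ and $v\le n$. Therefore
$$
\frac{M^0}{A_n}\lesssim\frac vn\min\{1,v^{-2/5}\}\le n^{-2/5}\lesssim\frac1{\log n},
$$
which proves (6). ∎

## V. The Formula Evaluated with Gaussian Statistics

We now turn to the setting of [1, Corollary 9]. Let $\varphi$ be the standard normal density, and let $\operatorname{erf}(z)=\frac2{\sqrt\pi}\int_0^ze^{-u^2}\mathrm du$.

**Theorem 7.** Let $X\sim\mathcal N(0,1)$ and $W\sim\mathcal N(0,\sigma^2)$, where $\sigma$ may depend on $n$, and let $n\to\infty$. Set $\theta=\sigma/\sqrt{2+\sigma^2}$ and $\Lambda=\log(n\theta)$. If $n\sigma\to\infty$, then
$$
M_n=\Big(1+O\Big(\frac{\log\Lambda}{\Lambda}\Big)\Big)\,2\int_0^\theta\frac{\operatorname{erf}(u\sqrt\Lambda)}{u(1+u^2)}\,\mathrm du.\tag{17}
$$
Moreover, the following hold, where $b\in(0,\infty)$.

1. If $n\sigma\to0$, then $M_n\sim n\sigma^2$.
2. If $n\sigma\to b$, then $M_n\sim\frac{\sigma}{\sqrt\pi}\int_{\mathbb R}h\big(b\varphi(x)/\sqrt\pi\big)\,\mathrm dx$.
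3. If $n\sigma\to\infty$ and $\sigma^2\log n\to0$, then $M_n\sim\sigma\sqrt{8\log(n\sigma)/\pi}$.
4. If $\sigma^2\log n\to b$, then $M_n\to2\int_0^{\sqrt{b/2}}z^{-1}\operatorname{erf}(z)\,\mathrm dz$.
5. If $\sigma^2\log n\to\infty$, and in particular if $\sigma$ is fixed, then
$$
M_n=\log\log n+\log\frac{2\sigma^2}{1+\sigma^2}+\gamma+o(1).\tag{18}
$$

*Proof:* The pair $(X,X')$ is standard bivariate normal with correlation $r=1/(1+\sigma^2)$. The derivative of the standard bivariate normal distribution function with respect to the correlation is its density [10]. Hence
$$
D(x)=\int_r^1\frac{e^{-x^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}\,\mathrm d\rho .
$$
The substitution $\rho=(1-u^2)/(1+u^2)$ gives
$$
q(x):=\frac{D(x)}{\varphi(x)}=\sqrt{\frac2\pi}\int_0^\theta\frac{e^{-x^2u^2/2}}{1+u^2}\,\mathrm du.\tag{19}
$$
Thus $A_n=\int q\,h(n\varphi q)\,\mathrm dx$. The function $q$ is even, decreases in $|x|$, and satisfies $\theta/(1+|x|)\lesssim q(x)\lesssim\theta$.

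We have $q/\sigma\le1/\sqrt\pi$, with pointwise convergence to this value as $\sigma\to0$. Also $\lambda=\sigma/\sqrt\pi$, so $h(v)\sim\pi v$ as $v\to0$. Cases 1 and 2 now follow from Theorem 3, (11) and dominated convergence.

Suppose next that $n\sigma\to\infty$, so that $\Lambda\to\infty$. For large $n$, there is a unique $x_0>0$ with $nD(x_0)=1$. The bounds on $q$ give $x_0^2=2\Lambda+O(\log\Lambda)$. Since $q$ decreases on $[0,\infty)$,
$$
nD(x)\ge e^{x_0(x_0-x)/2}\quad(0\le x\le x_0),\qquad nD(x)\le e^{-x_0(x-x_0)}\quad(x\ge x_0).
$$
By (11), it follows that $|h(nD(x))-1_{\{x\le x_0\}}|\lesssim e^{-x_0|x-x_0|/20}$ for $x\ge0$. Define
$$
Q(R)=\int_{-R}^Rq(x)\,\mathrm dx=2\int_0^\theta\frac{\operatorname{erf}(Ru/\sqrt2)}{u(1+u^2)}\,\mathrm du .
$$
Applying (14) to $q$ gives $|A_n-Q(x_0)|\lesssim Q(x_0)/x_0^2$. The function $Q$ is increasing and concave with $Q(0)=0$. Hence $Q(x_0)/Q(\sqrt{2\Lambda})$ lies between $1$ and $x_0/\sqrt{2\Lambda}$. Together with Theorem 3 and $\Lambda\le\log n$, this proves (17).

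In case 3, $\theta\sim\sigma/\sqrt2$ and $\theta\sqrt\Lambda\to0$, and we use $\operatorname{erf}(z)\sim2z/\sqrt\pi$ in (17).

In cases 4 and 5, $\Lambda\sim\log n$. The identity $\frac1{u(1+u^2)}=\frac1u-\frac u{1+u^2}$ gives
$$
Q(\sqrt{2\Lambda})=2\int_0^{\theta\sqrt\Lambda}\frac{\operatorname{erf}(z)}z\,\mathrm dz-\log(1+\theta^2)+O(1/\Lambda).
$$
This is $O(\log\log n)$, so the additive error in (17) tends to zero. Case 4 follows because $\theta\to0$ and $\theta^2\Lambda\to b/2$.

For case 5, integration by parts shows that, as $T\to\infty$,
$$
2\int_0^T\frac{\operatorname{erf}(z)}z\,\mathrm dz=2\log T-\frac4{\sqrt\pi}\int_0^\infty e^{-z^2}\log z\,\mathrm dz+o(1)=\log(4T^2)+\gamma+o(1).
$$
Since $4\theta^2/(1+\theta^2)=2\sigma^2/(1+\sigma^2)$, we obtain (18). ∎

One of the suboptimal estimators in [1] is the prior mean $\mathbb E[\vec{\mathbf X}]$, whose error is $\mathsf{Var}(\vec{\mathbf X})=\sum_j\mathsf{Var}(X_{(j)})$. We can now compute its excess error.

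**Corollary 8.** With Gaussian statistics and fixed $\sigma>0$,
$$
\lim_{n\to\infty}\Big(\mathsf{Var}(\vec{\mathbf X})-\mathrm{mmse}(\vec{\mathbf X}|\vec{\mathbf Y})\Big)=\log\Big(1+\frac1{\sigma^2}\Big)=2I(X;Y).
$$

*Proof:* For each $n$, $M_n\to\mathsf{Var}(\vec{\mathbf X})$ as $\sigma\to\infty$; see Appendix D. Apply (18) along a sequence $\sigma_n\to\infty$ for which the difference is at most $1/n$. This gives $\mathsf{Var}(\vec{\mathbf X})=\log\log n+\log2+\gamma+o(1)$. Subtracting (18) at fixed $\sigma$ gives the claim. ∎

**Remark 1.** The constant $\log2+\gamma$ in the case without observations is classical. It goes back to Bickel and van Zwet [11]; see also [6, Remark 2].

**Remark 2.** Theorem 5 in the arXiv version of [6] asserts that, for correlated Gaussian samples, $\|\vec{\mathbf X}-\vec{\mathbf X}'\|^2$ has a weak limit with finite mean. In our notation that mean is $2\int q$. By (19), however, $q(x)\sim1/|x|$, so the integral diverges. We do not use that statement, and the one-sample theorem of [6] is unaffected.

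## VI. Discussion on Lower Bounds and Sharpness

Theorem 3 leads to bounds that involve the noise only through its variance.

**Theorem 9.** For all log-concave $f$ and $g$ and all $n\ge2$,
$$
\mathrm{mmse}(\vec{\mathbf X}|\vec{\mathbf Y})\asymp\int_{\mathcal I}\min\{s(x),\ nf(x)s(x)^2\}\,\mathrm dx\lesssim\mathsf{Var}(X)\log n.\tag{20}
$$

*Proof:* By (8), (11) and reflection, the integral is comparable to $A_n$. Theorem 3 gives $M_n\lesssim A_n$ for all $n\ge2$. It also gives $M_n\ge A_n/2$ once $n$ exceeds a universal $n_0$.

For $n\le n_0$, it suffices to note that
$$
M_n\overset{(a)}\ge\mathrm{mmse}(X|Y)\overset{(b)}=2\iint_{x<y}a(x,y)\,\mathrm dx\,\mathrm dy\overset{(c)}\gtrsim\int_{\mathcal I}\frac{D^2}f\,\mathrm dx\overset{(d)}\gtrsim\frac{A_n}n .
$$
Step (a) projects the error onto the all-ones direction and uses $\sum_jX_{(j)}=\sum_iX_i$. Step (b) is Lemma 1 with $n=1$. Step (c) uses reflection and $\alpha(\tau)\ge1-2\tau$ for $\tau\le1/2$, which follows from (1) and (7). Step (d) uses (11).

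Finally, (15) and (16) give $A_n\lesssim\ell(\mu)^2\log n$. By Lemma 4, $\ell(\mu)\le1/\sup f$, and every density satisfies $(\sup f)^{-2}\le12\,\mathsf{Var}(X)$. ∎

**Remark 3.** Let $f(x)\propto e^{-|x|^\beta}$ with $\beta\ge1$, and fix the noise. In (15), we then have $s\asymp\ell\asymp(1+z)^{1/\beta-1}$, with constants depending on $\beta$ and $\sigma$. The MMSE therefore has order $(\log n)^{2/\beta-1}$ for $\beta<2$, order $\log\log n$ for $\beta=2$, and order one for $\beta>2$. The Laplace prior attains the logarithmic growth allowed by (20).

Our last result, proved in Appendix D, shows that the rate in (6) cannot be improved.

**Theorem 10.** Let $e_n$ be the supremum of $|M_n-A_n|/A_n$ over all log-concave $f$ and $g$. Then $\liminf_{n\to\infty}e_n\log n>0$.

## Appendix A: Proof of Lemma 2

*Proof of (5).* Let $n<\infty$ and $m=(2\alpha+\delta)/n$. Both $S_n(\alpha,\delta)$ and $S_\infty(\alpha,\delta)$ are sums of $n$ independent blocks of i.i.d. signs, with the same sign distribution. The block lengths are Bernoulli with mean $m$ in the first case and Poisson with mean $m$ in the second.

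Under the quantile coupling, the two lengths differ in absolute value by $2(m-1+e^{-m})\le m^2$ on average. Using the same signs in both sums gives $|k_n(\alpha,\delta)-k_\infty(\alpha,\delta)|\le nm^2$. The other terms in (5) arise because Poisson variables with means $u$ and $u'$ can be coupled at expected distance $|u-u'|$.

*Proof of (3).* We may assume $\alpha>0$ and, by (5), $n<\infty$. Write $S_n(\alpha,\delta)=S=\sum_i\xi_i$. Then
$$
S_+\le\sum_{i=1}^n1_{\{\xi_i=1\}}1_{\{S-\xi_i\ge0\}}.
$$
The Chernoff bound with $e^t=\sqrt{(\alpha+\delta)/\alpha}$ gives
$$
k_n(\alpha,\delta)\le\alpha\,(\mathbb Ee^{t\xi_1})^{n-1}=\alpha\Big(1-\frac{(\sqrt{\alpha+\delta}-\sqrt\alpha)^2}n\Big)^{n-1}.
$$
Now use $(\sqrt{\alpha+\delta}-\sqrt\alpha)^2\ge\delta^2/(4(\alpha+\delta))$ and $n-1\ge n/2$.

*Proof of (4).* Let $n<\infty$. Since $\alpha\le v\le\alpha+\delta$, each summand of $S_n(v,0)$ stochastically dominates a summand of $S_n(\alpha,\delta)$. Couple them monotonically, independently across indices. Each difference lies in $\{0,1,2\}$ and has mean $\delta/n$.

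Thus $S_n(\alpha,\delta)=S_n(v,0)-B$, where $\mathbb EB=\delta$ and $\mathsf{Var}(B)\le2\delta$. For $n=\infty$, the same representation holds with $B$ Poisson of mean $\delta$. The left side of (4) is at most $\mathbb E|B-\delta|\le\sqrt{2\delta}$. ∎

## Appendix B: Proofs of Lemmas 4 and 5

We use two known facts on log-concave densities. First, $J(u)=f(F^{-1}(u))$ is concave on $(0,1)$ [12, Proposition A.1]. Second, a centered log-concave variable $W$ with density $g$ and variance $\sigma^2$ satisfies [13, Section 5]
$$
\sup g\le\frac1\sigma,\qquad\mathbb P[|W|>t]\le e^{1-t/\sigma}\quad(t\ge0).\tag{21}
$$

### A. Proof of Lemma 4

Since $J$ is positive and concave, $J(u)/(1-u)$ is nondecreasing. This gives the monotonicity of $\ell$.

For the same reason, every chord of $J$ with an endpoint at $u$ has slope in $[-J(u)/(1-u),\,J(u)/u]$. Hence
$$
|f(z)-f(x)|\le\frac{|F(z)-F(x)|}{\ell(x)}.\tag{22}
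$$
This also holds for $z\notin\mathcal I$, where we take $f(z)=0$, because there $|F(z)-F(x)|\ge p(x)$. Choosing $x=\mu$ gives $f\le2f(\mu)$.

For either sign, let $\Delta(t)=|F(x\pm t)-F(x)|$. By (22), $|\Delta'(t)-f(x)|\le\Delta(t)/\ell(x)$ almost everywhere. Integrating these two differential inequalities from $\Delta(0)=0$ gives the first part of (7). The second part then follows from (22). ∎

### B. Proof of Lemma 5

We have $\lambda=\frac12\mathbb E|W-\tilde W|\le\sigma$. The density of $W-\tilde W$ is at most $1/\sigma$, so $\lambda\ge\sigma/8$. The tail bound in (21) now gives $L(\tau)\lesssim e^{-c\tau}$.

*Upper bounds in (8).* If $\sigma>\ell/4$, then $\ell\le4s$. By (7),
$$
a(x,x+t)\le1-F(x+t)\le f\ell e^{-t/\ell}\le4fs\,e^{-t/(4s)}.
$$
If $\sigma\le\ell/4$, then (7) gives $f(z)\le fe^{|z-x|/(4\sigma)}$. Integrating this against the tail bound in (21) shows that, for $r\ge0$,
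$$
\begin{aligned}
\mathbb P[X\le x,\ Y>x+r]&\lesssim f\sigma e^{-r/\sigma},\\
\mathbb P[X>x+t,\ Y\le x+t-r]&\lesssim f\sigma e^{t/(4\sigma)-r/\sigma}.
\end{aligned}\tag{23}
$$
Split the event defining $a(x,x+t)$ according to whether $Y>x+t/2$. Since $(X',Y)$ has the law of $(X,Y)$, (23) with $r=t/2$ gives the required bound. Taking $t=0$ gives $D\lesssim fs$.

*Lower bound on $D$.* Let $G_1(y)$, $G_2(y)$ and $G_3(y)$ be the integrals of $f(z)g(y-z)$ over $z\le x$, over $z>x+t$ and over $x<z\le x+t$, respectively. By Bayes' rule, with the convention $0/0=0$,
$$
a(x,x+t)=\int\frac{G_1G_2}{G_1+G_2+G_3}\,\mathrm dy.\tag{24}
$$
Take $t=0$ and $b=s/4$. By (7), $f(z)\ge f/2$ on $[x-b,x+b]$. Therefore
$$
\min\{G_1(y),G_2(y)\}\ge\frac f2\int_{x-b}^x\min\{g(y-z),\,g(y-z-b)\}\,\mathrm dz .
$$
The superlevel sets of $g$ are intervals, so
$$
\int\min\{g(u),g(u-b)\}\,\mathrm du\ge1-b\sup g\ge\frac34 .
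$$
For $t=0$, the integrand in (24) is at least $\frac12\min\{G_1,G_2\}$. Hence $D\ge3fs/64$.

*Proof of (9).* Let $\varepsilon=\sigma/\ell\le1/4$ and $R=\varepsilon^{-1/4}$. If $f(z)$ is replaced by the constant $f$ in the $G_j$, then (24) becomes
$$
f\int\mathbb P[W\ge y-x]\;\mathbb P[\tilde W<y-x-t]\,\mathrm dy=f\,\mathbb E(W-\tilde W-t)_+=f\lambda L(t/\lambda).
$$
Each partial derivative of $G_1G_2/(G_1+G_2+G_3)$ is at most one in absolute value. For $|y-x|\le R\sigma$, the replacement therefore changes the integrand by at most
$$
\mathbb E|f(y-W)-f|\le f\,\mathbb E\big[e^{\varepsilon(R+|W|/\sigma)}-1\big]\lesssim f\varepsilon R .
$$
Here we used (7), (21), $\varepsilon R\le1$ and $e^u-1\le ue^u$. This range of $y$ contributes an error $O(f\sigma\varepsilon R^2)=O(f\sigma\sqrt\varepsilon)$.

The integrand in (24) is at most $\min\{G_1,G_2\}$, and $G_2$ is largest when $t=0$. By (23) with $t=0$ and $r=R\sigma$, the range $|y-x|>R\sigma$ contributes $O(f\sigma e^{-R})$. By (21), the same holds after the replacement. Since $e^{-R}\lesssim\sqrt\varepsilon$, (9) follows. ∎

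## Appendix C: Proof of Lemma 6

Let $\eta=D/p=v/(np)$. Then $D\le\eta\le1$, and $\eta\asymp s/\ell$ by (8). Since $D\tau/(f\ell)=\eta\tau$, (7) gives
$$
\frac{1-e^{-\eta\tau}}\eta\le\delta(\tau)\le\frac{e^{\eta\tau}-1}\eta .
$$
Combining this with (1) and (8), we find that $\delta$ is nondecreasing and
$$
\begin{gathered}
1-\delta(\tau)\le\alpha(\tau)\le1,\qquad\alpha(\tau)\lesssim e^{-c\tau},\\
\delta(\tau)\ge\tau/2\quad\text{and}\quad|\delta(\tau)-\tau|\le\eta\tau^2\qquad\text{if }\eta\tau\le1.
\end{gathered}\tag{25}
$$
The pair $(L(\tau),\tau)$ has the same properties, with $\eta=0$. Steps 1 and 2 use only these properties and Lemma 2. They therefore apply to $h(v)$, with $n=\infty$, as well as to $H$.

*Step 1: A bound for all $v$.* By (3), $k_n(v\alpha,v\delta)\le v\alpha(\tau)\lesssim ve^{-c\tau}$. Hence $H\lesssim v$ and $h(v)\lesssim v$, and (13) holds for $v\le1$.

*Step 2: Many crossings.* Let $v\ge1$, $\tau_0=v^{-2/5}$ and $S=S_n(v,0)$. The variable $S$ is symmetric, with $\mathbb ES^2=2v$ and $\mathbb ES^4\le2v+12v^2$. Thus
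$$
2\int_0^\infty\mathbb E(S-v\tau)_+\,\mathrm d\tau=\frac{\mathbb ES_+^2}v=1,
$$
$$
2\int_{\tau_0}^\infty\mathbb E(S-v\tau)_+\,\mathrm d\tau=\frac{\mathbb E(S-v^{3/5})_+^2}v\le\frac{\mathbb ES^4}{v^{11/5}}\lesssim v^{-1/5}.
$$
For $\tau\le\tau_0$, (4) and (25) give
$$
|k_n(v\alpha,v\delta)-\mathbb E(S-v\tau)_+|\le2\sqrt{v\tau}+v\tau^2 .
$$
The integral of the right side over $[0,\tau_0]$ is $O(v^{-1/10})$.

For $\tau\ge\tau_0$, we have $v\delta(\tau)\ge v^{3/5}/2$. By (3),
$$
k_n(v\alpha,v\delta)\lesssim ve^{-c\tau}\exp(-v^{1/5}/48).\tag{26}
$$
These estimates show that
$$
|H-1|+|h(v)-1|\lesssim v^{-1/10}.\tag{27}
$$
They also prove (13) for $v\ge1$. Indeed, the range $\tau\le\tau_0$ contributes at most $\tau_0H/2$, and the rest is controlled by (26).

*Step 3: Properties of $h$.* Considering the event of exactly one positive jump and no negative jump, we obtain
$$
vL(\tau)e^{-v(2+\tau)}\le k_\infty(vL(\tau),v\tau)\le vL(\tau).
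$$
By dominated convergence, $h$ is continuous, and $h(v)/v\to2\int_0^\infty L=\sigma^2/\lambda^2$ as $v\to0$.

By (27), $h(v)\ge1/2$ above a universal threshold. Below that threshold, the last display and $L(\tau)\ge1-\tau$ give $h(v)\gtrsim v$. This proves (11).

*Step 4: Poisson approximation.* We claim that
$$
|H-h(v)|\lesssim v\eta^{1/4}.\tag{28}
$$
If $\sigma>\ell/4$, then $\eta\gtrsim1$, and Step 1 suffices.

Otherwise, $\eta\asymp\sigma/\ell$. Let $\kappa=D/(f\lambda)\asymp1$. By (9) with $t=0$, we have $|\kappa-1|\lesssim\sqrt\eta$. Using (9) again, and the fact that $L$ is 1-Lipschitz,
$$
\alpha(\tau)=\frac{L(\kappa\tau)}\kappa+O(\sqrt\eta)=L(\tau)+O\big(\sqrt\eta\,(1+\tau)\big).
$$
Let $\tau_1=\eta^{-1/12}\ge1$. For $\tau\le\tau_1$, (5), (25) and $v/n=D\le\eta$ give
$$
|k_n(v\alpha,v\delta)-k_\infty(vL,v\tau)|\lesssim v\eta\tau_1^2+v\sqrt\eta\,\tau_1\lesssim v\sqrt\eta\,\tau_1^2 .
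$$
This range contributes $O(v\sqrt\eta\,\tau_1^3)=O(v\eta^{1/4})$. By Step 1, the range $\tau>\tau_1$ contributes $O(ve^{-c\tau_1})=O(v\eta^{1/4})$. This proves (28).

*Step 5: Proof of (12).* If $v\le1$, then $h(v)\asymp v$ and $\eta\le\min\{1,1/(np)\}$, so (28) suffices.

If $v\ge1$, then $h(v)\asymp1$ and $np\ge1$. By (27) and (28),
$$
|H-h(v)|\lesssim\min\{v^{-1/10},\ v^{5/4}(np)^{-1/4}\}\le(np)^{-1/54}.
$$
For the last inequality, use the first term when $v\ge(np)^{5/27}$ and the second otherwise. ∎

## Appendix D: Proof of Theorem 10

*The limit $\sigma\to\infty$.* Fix $n$, the prior, and the law of $W_0=W/\sigma$. Translations are continuous in $L^1$, so $(\mathbf X,\mathbf Y/\sigma)$ converges in total variation to the independent pair $(\mathbf X,\mathbf W_0)$. Hence $\mathbb E[\psi(\mathbf X)|\mathbf Y]\to\mathbb E\psi(\mathbf X)$ in $L^2$ for bounded $\psi$. By truncation, the same holds for square integrable $\psi$. In particular, $M_n\to\mathsf{Var}(\vec{\mathbf X})$ and $D\to F(1-F)$.

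Now take the standard exponential prior. Let $h_1,L_1$ correspond to centered exponential noise, and $h_2,L_2$ to Gaussian noise. By (11) and dominated convergence, the two values of $A_n$ converge, as $\sigma\to\infty$, to
$$
B_{n,j}=\int_0^1\frac{1-u}u\,h_j\big(nu(1-u)\big)\,\mathrm du\lesssim\log n,\qquad j=1,2 .
$$
Both satisfy $|\mathsf{Var}(\vec{\mathbf X})-B_{n,j}|\le e_nB_{n,j}$. Therefore
$$
|B_{n,1}-B_{n,2}|\lesssim e_n\log n.\tag{29}
$$
It remains to show that the left side has a positive limit.

*An integral of $h_1-h_2$.* For $\alpha,\delta>0$, let $T_m$ be the $\pm1$ random walk started at zero, with upward probability $\alpha/(2\alpha+\delta)$. Then
$$
\int_0^\infty k_\infty(v\alpha,v\delta)\frac{\mathrm dv}v\overset{(a)}=\sum_{m\ge1}\frac{\mathbb E(T_m)_+}m\overset{(b)}=\mathbb E\sup_{m\ge0}T_m\overset{(c)}=\frac\alpha\delta .
$$
Step (a) conditions on the Poisson number of jumps. Step (b) is the Kac–Spitzer identity [14]. Step (c) uses the gambler's ruin formula $\mathbb P[\sup_mT_m\ge j]=(\alpha/(\alpha+\delta))^j$.

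By Jensen's inequality, $k_\infty(\alpha,\delta)$ is nondecreasing in $\alpha$. Consequently,
$$
\int_0^\infty\!\!\int_0^\infty|k_\infty(vL_1,v\tau)-k_\infty(vL_2,v\tau)|\,\frac{\mathrm dv}v\,\mathrm d\tau=\int_0^\infty\frac{|L_1-L_2|}\tau\,\mathrm d\tau<\infty .
$$
Thus $(h_1-h_2)/v$ is integrable, and Fubini's theorem gives
$$
\int_0^\infty(h_1-h_2)\frac{\mathrm dv}v=2\int_0^\infty\frac{L_1-L_2}\tau\,\mathrm d\tau .
$$
Let $V=(W-\tilde W)_+/\lambda$, so that $\mathbb EV=1$. As $b\downarrow0$,
$$
\int_b^\infty\frac{L(\tau)}\tau\,\mathrm d\tau=\mathbb E[V\log V]-\log b-1+o(1).
$$
Direct integration gives $\mathbb E[V\log V]=1+\log2-\gamma$ for exponential noise, and $\mathbb E[V\log V]=\frac12(\log(4\pi)-\gamma)$ for Gaussian noise. Hence
$$
\int_0^\infty(h_1-h_2)\frac{\mathrm dv}v=2-\gamma-\log\pi>0.\tag{30}
$$

*The limit $n\to\infty$.* In $B_{n,1}-B_{n,2}$, the contribution of $u>1/4$ tends to zero by (11) and bounded convergence. On $u\le1/4$, substitute $v=nu(1-u)$, so that
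$$
\frac{1-u}u\,\mathrm du=\frac{(1-u)^2}{1-2u}\,\frac{\mathrm dv}v .
$$
The factor $(1-u)^2/(1-2u)$ is at most $2$, and it tends to one for each fixed $v$. By dominated convergence, $B_{n,1}-B_{n,2}$ converges to the positive constant in (30). With (29), this proves the theorem. ∎
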